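# Optimal Oracle Complexities for Stochastic Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic compositional minimax problem is accessed through three oracles: values of the inner map, Jacobians of the inner map, and gradients of the outer function. With dual condition number $\kappa$, the NSTORM method of Liu et al. finds an $\epsilon$-stationary point with a stated $\tilde O(\kappa^3\epsilon^{-3})$ calls to each. The best later bound we know is $O(\kappa^{3/2}\epsilon^{-3})$, again for each oracle. We show that the three oracles have different complexities. Our method, LINearized STOchastic Recursive Momentum (LIN-STORM), uses to leading order $O(\epsilon^{-3})$ Jacobians, $O(\kappa\epsilon^{-3})$ inner values and $O(\kappa^{3/2}\epsilon^{-3})$ outer gradients. It needs only a Polyak–Łojasiewicz (PL) condition in the dual variable. We prove matching lower bounds on the numbers of Jacobians, inner calls and outer calls. These hold for all randomized algorithms, even when the problem is strongly concave and every sample is smooth.

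## 1 Introduction

Deep AUC maximization, robust policy evaluation and risk-averse portfolio selection lead to problems of the form

$$\min_{x\in\mathbb R^{d_x}}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(g(x),y),\tag{1}$$

where $g(x)=\mathbb E_\xi\, g(x;\xi)\in\mathbb R^d$, $f(u,y)=\mathbb E_\zeta\, f(u,y;\zeta)$, and $\mathcal Y$ is closed and convex. The goal is a point $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$. We write $N_g$, $N_J$ and $N_f$ for the numbers of evaluations of $g(\cdot;\xi)$, $\nabla g(\cdot;\xi)$ and $\nabla f(\cdot,\cdot;\zeta)$.

For $f$ strongly concave in $y$, Gao et al. [2] obtained $O(\kappa^4\epsilon^{-4})$ samples. Liu et al. [1] applied recursive momentum to all three oracles and stated the bound $\tilde O(\kappa^3\epsilon^{-3})$. Zhang and Gao [5] added smoothing and reached primal and dual gradient tolerances $(\epsilon,\epsilon/\sqrt\kappa)$ in $O(\kappa^{3/2}\epsilon^{-3})$ iterations, with a further stage that converts this to primal stationarity. Without composition, the same rate is optimal among zero-respecting algorithms [7, 8].

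These methods call every oracle at every iteration. The lower bound of [8], however, says nothing about the inner map, whose samples come from a separate source and whose Jacobian is a full matrix. We determine the cost of each oracle.

| | Jacobians | Inner values | Outer gradients |
|---|---|---|---|
| SCGDA [2] | $\kappa^4\epsilon^{-4}$ | $\kappa^4\epsilon^{-4}$ | $\kappa^4\epsilon^{-4}$ |
| NSTORM [1], up to logarithms | $\kappa^3\epsilon^{-3}$ | $\kappa^3\epsilon^{-3}$ | $\kappa^3\epsilon^{-3}$ |
| Zhang and Gao [5] | $\kappa^{3/2}\epsilon^{-3}$ | $\kappa^{3/2}\epsilon^{-3}$ | $\kappa^{3/2}\epsilon^{-3}$ |
| **LIN-STORM (Theorem 1)** | $\epsilon^{-3}$ | $\kappa\epsilon^{-3}$ | $\kappa^{3/2}\epsilon^{-3}$ |
| **Lower bound (Theorem 2)** | $\epsilon^{-3}$ | $\kappa\epsilon^{-3}$ (for $N_g+N_J$) | $\kappa^{3/2}\epsilon^{-3}$ |

*Table 1. Oracle calls for $\epsilon\le1/\kappa$. The theorems also cover larger $\epsilon$.*

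Relative to [5], we save a factor $\kappa^{3/2}$ in Jacobians and $\sqrt\kappa$ in inner values. The leading outer count equals that of [5], and Theorem 2 shows that no algorithm can reduce it. When $f$ is known exactly, so that only $g$ is sampled, the total sample complexity falls to the optimal order $\kappa\epsilon^{-3}$.

## 2 Related Work

**Compositional minimization problem:** Nested versions of STORM [9] with projected Jacobian estimates attain $O(\epsilon^{-3})$ for smooth compositions [10]. We use the same estimator and projection. Zhang and Xiao [11] and Tran-Dinh et al. [12] linearize the inner map and sample values and Jacobians at different rates, which is the starting point of our method. Their outer function is known and convex. Ours is the possibly nonconvex value function of a stochastic maximization.

**Minimax optimization problem:** Without composition, the factor multiplying $\epsilon^{-3}$ fell from $\kappa^3$ [13] to $\kappa^2$ [14] and then to $\kappa^{3/2}$ [7]. Compositional problems with a merely concave dual are treated in [4, 6], and deep AUC training in [3]. Our inner loop is analyzed with the potential of smoothed descent ascent [15, 16]. Li et al. [17] combine that potential with prox-linear steps in the deterministic case. Our later stages use the recursive regularization of Allen-Zhu [18]. Wu et al. [19] identified a final refinement cost $\kappa^2\epsilon^{-2}$ for bounded-variance oracles, and the same term appears here.

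**Lower bounds:** Arjevani et al. [20] proved $\Omega(\epsilon^{-3})$ for minimization under mean-squared smoothness. Zhang, Wu and Yang [8] lifted that instance into the dual variable at scale $\sqrt\kappa$. They obtained $\Omega(\kappa^{3/2}\epsilon^{-3})$ for zero-respecting algorithms and asked about general ones. Our constructions borrow this scaling, the smooth gates of [20], the hiding of a direction in a weak bias of every sample from Peng et al. [21], and the cone-shaped channel of Kornowski and Shamir [22]. We know of no earlier $\kappa$-dependent lower bound for the inner oracles.

## 3 The Proposed Method

### 3.1 Design Challenge

The following informal count motivates the method. A proximal step of length $\epsilon$ lowers $\Phi$ by about $\epsilon^2$. A Jacobian error of size $e$ costs about $e^2$, while an error of the same size in $g$ or $\nabla_yf$ costs $\kappa e^2$. So the Jacobian needs accuracy $\epsilon$, and the other two need accuracy $\epsilon/\sqrt\kappa$.

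A recursive estimator of accuracy $e$ uses about $e^{-2}$ samples per unit of distance travelled. The variable $x$ has to travel a distance $1/\epsilon$, and $y$ may have to travel $\sqrt\kappa/\epsilon$. Multiplying gives the rates of Table 1.

Descent ascent does not exploit this, because $x$ responds to every move of $y$ and the inner estimators must follow it. We instead freeze a linear model of $g$ while $y$ moves. The difficulty is to keep the linearization error from being multiplied by $\kappa$. Lemma 1(b) does this by treating it separately from the sampling error.

### 3.2 LINearized STOchastic Recursive Momentum (LIN-STORM)

A *tracker* with weight $\beta\in(0,1]$ for a map $G\in\{g,\nabla g,\nabla f\}$ stores a point $z$ and an estimate $\hat G$ of $G(z)$. It is *started* by averaging $\lceil1/\beta\rceil$ samples at $z$. A *step* to $z'$ draws one fresh sample and applies the STORM update

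$$\hat G\leftarrow G(z';\xi)+(1-\beta)\big(\hat G-G(z;\xi)\big).$$

A *move in $b$ steps* consists of $b$ equal steps along the segment from $z$ to $z'$.

The method runs in stages. A stage has a proximal weight $p\ge20$, an accuracy $\gamma\in(0,1]$, and a convex quadratic $r\ge0$ with $\nabla^2r\preceq pI$. For a small absolute constant $\theta\le1/10$, set

$$\beta_g=\beta_f=\frac{\gamma^2}{p\kappa},\quad \beta_J=\gamma^2,\quad b_g=\Big\lceil\frac{\kappa}{\theta\gamma}\Big\rceil,\quad b_J=\Big\lceil\frac1{\theta\gamma}\Big\rceil,\quad \eta=\theta\sqrt{\beta_f},\quad M=\Big\lceil\frac{\kappa}{\theta\eta}\Big\rceil.\tag{2}$$

The trackers for $g,\nabla g,\nabla f$ have weights $\beta_g,\beta_J,\beta_f$. Given estimates $u_k$ of $g(x_k)$ and $J_k$ of $\nabla g(x_k)$, iteration $k$ runs descent ascent on the model

$$\mathcal L_k(s,y)=f(u_k+J_ks,y)+r(x_k+s)+\tfrac p2\|s\|^2 .$$

**Algorithm 1: Stage$(x_0,y_0,r,p,\gamma,K)$**

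1. Start the $g$- and $\nabla g$-trackers at $x_0$, and let $u_0$ be the estimate of $g(x_0)$. Start the $\nabla f$-tracker at $(u_0,y_0)$.
2. For $k=0,\dots,K-1$:
   - (a) Let $J_k$ be the Frobenius projection of the Jacobian estimate onto the operator-norm unit ball. Set $s^0=0$ and $y^0=y_k$.
   - (b) For $t=0,\dots,M-1$, let $(v^t,w^t)$ be the current estimate of $(\nabla_uf,\nabla_yf)$. Set
   $$s^{t+1}=s^t-\tfrac\eta p\big(J_k^\top v^t+\nabla r(x_k+s^t)+ps^t\big),\qquad y^{t+1}=\Pi_{\mathcal Y}(y^t+\eta w^t),$$
   and step the $\nabla f$-tracker to $(u_k+J_ks^{t+1},y^{t+1})$.
   - (c) Draw $\tau$ uniformly from $\{1,\dots,M\}$. Set $s_k=s^\tau$, $x_{k+1}=x_k+s_k$ and $y_{k+1}=y^\tau$.
   - (d) Move the $g$-tracker to $x_{k+1}$ in $b_g$ steps, obtaining $u_{k+1}$. Move the $\nabla g$-tracker there in $b_J$ steps. Move the $\nabla f$-tracker to $(u_{k+1},y_{k+1})$ in $M$ steps.
3. Return $(x_k,y_k)$ for $k$ uniform in $\{1,\dots,K\}$.

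The first stage does the nonconvex work. The later stages turn its output into a point where $\nabla\Phi$ itself is small. Below, $c_0$ is a small absolute constant and $K_*$ is a large one.

**Algorithm 2: LIN-STORM$(x_{\rm in},y_{\rm in},\kappa,\Delta,\epsilon)$**

1. Set $m=\lceil\log_2(2\kappa)\rceil$, $p_j=20\cdot2^j$, $\gamma_j=c_0\epsilon\,(2^{-j}+2^{-(m-j)/4}+1/m)$ and $r_0=0$.
2. Set $(\hat x_0,\hat y_0)=\text{Stage}(x_{\rm in},y_{\rm in},r_0,p_0,\gamma_0,\lceil60\Delta/\gamma_0^2\rceil)$.
3. For $j=1,\dots,m$, set $r_j=r_{j-1}+\frac{p_j}4\|\cdot-\hat x_{j-1}\|^2$ and $(\hat x_j,\hat y_j)=\text{Stage}(\hat x_{j-1},\hat y_{j-1},r_j,p_j,\gamma_j,K_*)$.
4. Return $\hat x=\hat x_m$.

### 3.3 Convergence Analysis of LIN-STORM

The assumptions hold on $\mathbb R^{d_x}$ and on $\mathbb R^d\times\mathcal Y$. For matrices, $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_F$ for the Frobenius or Euclidean norm.

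**Assumption 1 (Smoothness).** The maps $\nabla f$ and $\nabla g$ are $1$-Lipschitz.

**Assumption 2 (Bounded gradient).** $\|\nabla g\|\le1$ and $\|\nabla_uf\|\le1$.

**Assumption 3 (Noise).** For each $G\in\{g,\nabla g,\nabla f\}$, the noise $\nu(z)=G(z;\xi)-G(z)$ has mean zero and satisfies
$$\mathbb E\|\nu(z)\|_F^2\le1,\qquad \mathbb E\|\nu(z)-\nu(z')\|_F^2\le\|z-z'\|^2 .$$

**Assumption 4 (Dual PL condition).** The maximum $h(u)=\max_{y\in\mathcal Y}f(u,y)$ is attained. With $N_{\mathcal Y}$ the normal cone and $\kappa\ge1$,
$$h(u)-f(u,y)\le\tfrac\kappa2S(u,y)^2,\qquad S(u,y):=\operatorname{dist}\big(\nabla_yf(u,y),N_{\mathcal Y}(y)\big).$$

**Theorem 1.** *Let Assumptions 1–4 hold and let $\epsilon\in(0,1]$. Let $\Delta\ge1$ satisfy*
$$\Phi(x_{\rm in})-\inf\Phi\le\Delta,\qquad \Phi(x_{\rm in})-f(g(x_{\rm in}),y_{\rm in})\le\Delta.\tag{3}$$
*For suitable absolute constants $\theta,K_*,c_0$, LIN-STORM returns $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$, using*
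$$N_J=O\Big(\frac{\Delta}{\epsilon^3}+\frac{\log^3(2\kappa)}{\epsilon^2}\Big),\qquad N_g=O\Big(\frac{\kappa\Delta}{\epsilon^3}+\frac{\kappa^2}{\epsilon^2}\Big),\qquad N_f=O\Big(\frac{\kappa^{3/2}\Delta}{\epsilon^3}+\frac{\kappa^2}{\epsilon^2}\Big).$$

**Remark 1.** The unit constants are a normalization. If Assumptions 1–3 hold with Lipschitz constants, gradient bounds and standard deviations at most $A\ge1$, replace
$$g\ \text{ by }\ g/A,\qquad f(u,y)\ \text{ by }\ f(Au,y)/A^3.\tag{4}$$
This restores unit constants, divides $\Phi$ by $A^3$ and multiplies $\kappa$ by $A^3$. As in [1], we treat such constants as fixed.

**Remark 2.** Strong concavity with modulus $1/\kappa$ implies Assumption 4 on any closed convex $\mathcal Y$. So Theorem 1 covers both the strongly concave and the PL settings of [1]. The iteration in [1] is likewise unconstrained in $x$, and its proofs likewise apply the bounds on $f$ to sampled gradients and at estimated inner values. We do not need its exact dual initialization.

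**Remark 3.** Each stage begins by averaging samples, and after that every tracker step uses one sample. The theorem counts oracle calls. Step (b) still multiplies by the stored matrix $J_k$.

## 4 Optimality of LIN-STORM

### 4.1 Oracle Model

In each call, an algorithm chooses an oracle, a point, and the index of a sample in an i.i.d. sequence. The choices may be adaptive and randomized, and old samples may be reused without limit. The algorithm has finite budgets $N_g,N_J,N_f$. These may depend on $\kappa,\Delta,\epsilon$ but not on the dimensions.

### 4.2 Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1/c$ and $\epsilon\le c$, and let either $\Delta=1$ or $1\le\Delta\le c/(\epsilon\sqrt\kappa)$. If an algorithm achieves $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on every instance satisfying Assumptions 1–4 and (3), then*
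$$N_J\ge\frac{c\Delta}{\epsilon^3},\qquad N_g+N_J\ge c\Big(\frac{\kappa\Delta}{\epsilon^3}+\frac{\kappa^2}{\epsilon^2}\Big),\qquad N_f\ge c\Big(\frac{\kappa^{3/2}\Delta}{\epsilon^3}+\frac{\kappa^2}{\epsilon^2}\Big).$$
*In the hard instances, $f$ is strongly concave in $y$, $\mathcal Y$ is a ball, and the two inequalities of Assumption 3 hold for every sample. For the first two bounds $f$ is known exactly, and for the third $g$ is noise-free.*

**Remark 4.** Each bound holds however large the remaining budgets are. Take $\Delta=1$. Throughout the range of Theorem 2, LIN-STORM is then optimal up to constants in both $N_f$ and $N_g+N_J$. It is simultaneously optimal in $N_J$ whenever $\log^3\kappa=O(1/\epsilon)$. The middle bound concerns a sum because increments of $g$ can also be estimated by integrating Jacobians.

**Remark 5.** With $g$ noise-free, $f(g(x),y;\zeta)$ is an ordinary stochastic minimax objective. For a ball-constrained dual variable, the third bound therefore extends the $\kappa^{3/2}\epsilon^{-3}$ bound of [8] to all randomized algorithms and to individually smooth samples.

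## 5 Conclusion

The Jacobian, inner and outer costs of problem (1) scale as $\kappa^0$, $\kappa^1$ and $\kappa^{3/2}$ times $\epsilon^{-3}$, and one algorithm attains all three. We do not know whether the lower-order term $\epsilon^{-2}\log^3(2\kappa)$ in $N_J$ can be removed, or whether a single-loop method has the same guarantees. Our results are theoretical, and we report no experiments.

## Appendix A. Useful Lemmas

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Put $\Gamma(u,y)=h(u)-f(u,y)\ge0$ and $F(x,y)=f(g(x),y)$. By Assumptions 1 and 2, $\nabla_xF(\cdot,y)$ is $2$-Lipschitz.

**Lemma 1.** *The function $h$ is differentiable. For all $u,e,e'$ and $y\in\mathcal Y$:*

*(a) $\|\nabla h(u)-\nabla_uf(u,y)\|^2\le6\kappa\,\Gamma(u,y)$;*

*(b) $\Gamma(u+e+e',y)\le2\Gamma(u,y)+3\kappa\|e\|^2+2\|e'\|$.*

*Proof.* Let $y^*$ maximize $f(u,\cdot)$. Then $S(u,y^*)=0$, so $S(u+e,y^*)\le\|e\|$. Assumption 4 gives
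$$0\le h(u+e)-f(u+e,y^*)\le\tfrac\kappa2\|e\|^2 .$$
Hence $h$ is differentiable at $u$ with $\nabla h(u)=\nabla_uf(u,y^*)$. Put $v=\nabla h(u)-\nabla_uf(u,y)$. Smoothness of $f(\cdot,y^*)$ and $f(\cdot,y)$, together with $\kappa+2\le3\kappa$, gives
$$0\le\Gamma(u+e,y)\le\Gamma(u,y)+\langle v,e\rangle+\tfrac{3\kappa}2\|e\|^2 .$$
Taking $e=-v/(3\kappa)$ proves (a). By (a), $\langle v,e\rangle\le\Gamma(u,y)+\frac{3\kappa}2\|e\|^2$, which proves (b) for $e'=0$. The general case follows because $\Gamma(\cdot,y)$ is $2$-Lipschitz. ∎

**Lemma 2.** *Let a tracker with weight $\beta$ start at $z_0$ and move to $z_1,\dots,z_n$, in $b$ steps each. Suppose each target is chosen before the samples of its move are drawn. Let $E_k$ be the mean squared Frobenius error at $z_k$. For every $I\subseteq\{0,\dots,n\}$,*
$$\sum_{k\in I}E_k\le2\beta|I|+\Big(\frac2b+\frac2{\beta b^2}\Big)\sum_{k<n}\mathbb E\|z_{k+1}-z_k\|^2 .$$

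*Proof.* A step from $z$ to $z'$ changes the error $e$ into
$$e'=(1-\beta)e+\beta\nu(z')+(1-\beta)\big(\nu(z')-\nu(z)\big).$$
The new terms have conditional mean zero and conditional second moment at most $2\beta^2+2\|z'-z\|^2$. Thus
$$\mathbb E\|e'\|_F^2-2\beta\le(1-\beta)\big(\mathbb E\|e\|_F^2-2\beta\big)+2\,\mathbb E\|z'-z\|^2 .$$
Since $E_0\le\beta$, iterating gives
$$E_k\le2\beta+\frac2b\sum_{j<k}(1-\beta)^{b(k-1-j)}\,\mathbb E\|z_{j+1}-z_j\|^2 .$$
Sum over $k\in I$ and use $(1-\beta)^b\le1/(1+\beta b)$. ∎

## Appendix B. Proof of Theorem 1

Fix a stage and its starting point, and write $\Phi_r=\Phi+r$. Define the true residual, the model residual and the inner estimation error by

$$\begin{aligned}
\mathcal R(x,y)&=\Gamma(g(x),y)+\tfrac1p\|\nabla_xF(x,y)+\nabla r(x)\|^2,\\
R_k(s,y)&=\Gamma(u_k+J_ks,y)+\tfrac1p\|\nabla_s\mathcal L_k(s,y)\|^2,\\
Z_k&=\kappa\|u_k-g(x_k)\|^2+\tfrac1p\|J_k-\nabla g(x_k)\|^2 .
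\end{aligned}$$

Until $\theta$ is fixed at the end of Lemma 5, implied constants do not depend on it.

**Lemma 3.** *For all $s$ and all $y\in\mathcal Y$:*

*(i) $\mathcal R(x_k+s,y)\lesssim R_k(s,y)+p\|s\|^2+Z_k$;*

*(ii) $R_k(0,y)\lesssim\mathcal R(x_k,y)+Z_k$;*

*(iii) $\Phi_r(x_k+s)-\Phi_r(x_k)+\frac p2\|s\|^2\lesssim R_k(s,y)+Z_k$.*

*Proof.* Drop the index $k$. Put $x^+=x+s$, $e=g(x)-u$, $E=\nabla g(x)-J$ and $e'=g(x^+)-g(x)-Js$. Then
$$g(x^+)=u+Js+e+e',\qquad \|e'\|\le\min\big\{2\|s\|,\ \|E\|\|s\|+\tfrac12\|s\|^2\big\}.\tag{5}$$
Lemma 1(b) gives
$$\Gamma(g(x^+),y)\le2\Gamma(u+Js,y)+3\kappa\|e\|^2+2\|E\|\|s\|+\|s\|^2 .\tag{6}$$
Since $\|\nabla g(x^+)-J\|\le\|E\|+\|s\|$, $\|\nabla_uf\|\le1$ and $\|J\|\le1$, we also have
$$\nabla_xF(x^+,y)+\nabla r(x^+)=\nabla_s\mathcal L(s,y)-ps+a,\qquad\|a\|\le\|E\|+\|e\|+3\|s\| .\tag{7}$$
Claim (i) follows from (6), (7) and $2\|E\|\|s\|\le\|E\|^2/p+p\|s\|^2$. Claim (ii) follows from (7) at $s=0$ and from Lemma 1(b) at $g(x)$ with increment $-e$.

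For (iii), smoothness of $F(\cdot,y)$ and convexity of $r$ give
$$\Phi_r(x)\ge F(x,y)+r(x)\ge F(x^+,y)+r(x^+)-\langle\nabla_xF(x^+,y)+\nabla r(x^+),s\rangle-\|s\|^2 .$$
Also $F(x^+,y)+r(x^+)=\Phi_r(x^+)-\Gamma(g(x^+),y)$. Substituting (6) and (7),
$$\Phi_r(x^+)-\Phi_r(x)\le-(p-5)\|s\|^2+\big(\|\nabla_s\mathcal L(s,y)\|+3\|E\|+\|e\|\big)\|s\|+2\Gamma(u+Js,y)+3\kappa\|e\|^2 .$$
Now use $p-5\ge3p/4$ and $B\|s\|\le\frac p4\|s\|^2+B^2/p$. ∎

For the inner loop of iteration $k$, let $e^t=(v^t,w^t)-\nabla f(u_k+J_ks^t,y^t)$ and put
$$q_t=\frac{p\|s^{t+1}-s^t\|^2+\|y^{t+1}-y^t\|^2}{\eta},\qquad Q_k=\sum_{t<M}q_t,\qquad \mathcal E_k=\eta\sum_{t<M}\|e^t\|^2 .$$

**Lemma 4.** *On every sample path,*
$$Q_k\le8R_k(0,y_k)+16\,\mathcal E_k,\qquad \frac1M\sum_{t=1}^MR_k(s^t,y^t)\le8\theta\,(Q_k+\mathcal E_k).$$

*Proof.* Drop the index $k$. The function $\mathcal L(\cdot,y)$ is $(p-1)$-strongly convex. Let $s(y)$ be its minimizer and $\ell(y)$ its minimum. For any $s$ and any $y,\,y+\dot y\in\mathcal Y$,
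$$\mathcal L(s,y+\dot y)\ge\ell(y)+\tfrac{p-1}2\|s-s(y)\|^2+\langle\nabla_y\mathcal L(s(y),y),\dot y\rangle-\|s-s(y)\|\|\dot y\|-\tfrac12\|\dot y\|^2 .$$
Minimizing over $s$ gives
$$\ell(y+\dot y)\ge\ell(y)+\langle\nabla_y\mathcal L(s(y),y),\dot y\rangle-\|\dot y\|^2 .\tag{8}$$

Consider the potential $W(s,y)=\sup\ell+\mathcal L(s,y)-2\ell(y)\ge0$. We have $\sup\ell\le\max_{y'}\mathcal L(s,y')=\mathcal L(s,y)+\Gamma(u+Js,y)$. Strong convexity gives $2(\mathcal L-\ell)\le\|\nabla_s\mathcal L\|^2/(p-1)$. Hence $W\le2R$.

Fix $t$. Let $\dot s,\dot y$ be the increments at step $t$, let $(G_s,G_y)=\nabla\mathcal L(s^t,y^t)$, and write $q=q_t$, $e=e^t$ and $W_t=W(s^t,y^t)$. Smoothness of $\mathcal L$, inequality (8) and $\|s^t-s(y^t)\|\le\|G_s\|/(p-1)$ give
$$W_{t+1}-W_t\le\langle G_s,\dot s\rangle-\langle G_y,\dot y\rangle+\frac{2\|G_s\|\|\dot y\|}{p-1}+\frac52\eta q .$$
The projection satisfies $\langle w^t,\dot y\rangle\ge\|\dot y\|^2/\eta$. With the update of $s$, this bounds the first two terms by $-q+\|e\|\sqrt{\eta q}$. Since $\|G_s\|\le p\|\dot s\|/\eta+\|e\|$ and $p\ge20$, the third term is at most
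$$\frac{\sqrt p}{p-1}\,q+\|e\|\sqrt{\eta q}\le\frac q4+\|e\|\sqrt{\eta q}.$$
Using $\eta\le1/10$ and $2\|e\|\sqrt{\eta q}\le q/4+4\eta\|e\|^2$, we obtain
$$W_{t+1}-W_t\le-q/4+4\eta\|e\|^2 .$$
Summing over $t$ proves the first claim.

Next, $w^t-\dot y/\eta\in N_{\mathcal Y}(y^{t+1})$, and the argument of $f$ moves by at most $\sqrt{\eta q}$ in this step. Therefore
$$S(u+Js^{t+1},y^{t+1})\le\|\dot y\|/\eta+\|e\|+\sqrt{\eta q}\le2\sqrt{q/\eta}+\|e\|,$$
$$\|\nabla_s\mathcal L(s^{t+1},y^{t+1})\|\le\|G_s\|+\sqrt{\eta q}+2p\|\dot s\|\le2\sqrt{pq/\eta}+\|e\| .$$
By Assumption 4,
$$R(s^{t+1},y^{t+1})\le\Big(\frac\kappa2+1\Big)\big(2\sqrt{q/\eta}+\|e\|\big)^2\le\frac{8\kappa}{\eta}\big(q+\eta\|e\|^2\big).$$
Average over $t$ and use $\kappa/(\eta M)\le\theta$. ∎

**Lemma 5.** *Put $\delta=\gamma^2/p$ and $\Delta_0=\Phi_r(x_0)-\inf\Phi_r+\mathcal R(x_0,y_0)$. There are absolute constants $\theta$ and $C_1$ such that the output $(x,y)$ of a stage satisfies*
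$$\mathbb E\,\mathcal R(x,y)\le C_1(\Delta_0/K+\delta).$$
*The stage makes*
$$N_J\lesssim\frac1{\gamma^2}+\frac K\gamma,\qquad N_g\lesssim\frac{p\kappa}{\gamma^2}+\frac{K\kappa}\gamma,\qquad N_f\lesssim\frac{p\kappa}{\gamma^2}+\frac{K\kappa^{3/2}p^{1/2}}{\gamma}\tag{9}$$
*oracle calls.*

*Proof.* Let $\bar D,\bar R,\bar Q,\bar{\mathcal E}$ be the expected sums over $0\le k<K$ of $p\|s_k\|^2$, $R_k(s_k,y_{k+1})$, $Q_k$ and $\mathcal E_k$. Let
$$\bar Z=\sum_{k=0}^K\mathbb EZ_k,\qquad \bar{\mathcal R}=\sum_{k=1}^K\mathbb E\,\mathcal R(x_k,y_k),\qquad X=\bar R+\bar Z+\bar{\mathcal E}.$$
All of these are finite. Indeed, every iterate and estimate has a finite second moment by induction, and $\Gamma\le\frac\kappa2\|\nabla_yf\|^2$.

Telescoping Lemma 3(iii) gives $\bar D\lesssim\Delta_0+\bar R+\bar Z$. Lemma 3(i) gives $\bar{\mathcal R}\lesssim\bar R+\bar D+\bar Z$. Lemmas 4 and 3(ii) give $\bar Q\lesssim\Delta_0+\bar{\mathcal R}+\bar Z+\bar{\mathcal E}$. Together,
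$$\bar D+\bar{\mathcal R}+\bar Q\lesssim\Delta_0+X .\tag{10}$$
We now bound the three parts of $X$.

*Model residuals.* Since $\tau$ is uniform, Lemma 4 gives $\bar R\le8\theta(\bar Q+\bar{\mathcal E})$.

*Inner trackers.* The projection defining $J_k$ does not increase the Frobenius error. By (2), $\kappa\beta_g=\beta_J/p=\delta$, and each of
$$\frac{\kappa}{b_g},\qquad\frac{\kappa}{\beta_gb_g^2},\qquad\frac1{pb_J},\qquad\frac1{p\beta_Jb_J^2}$$
is at most $\theta p$. Lemma 2 therefore gives $\bar Z\le8K\delta+8\theta\bar D$.

*Outer tracker.* In iteration $k$, the squared step lengths in (b) sum to at most $\eta Q_k$. By Cauchy–Schwarz, the tracker ends (b) within distance $\sqrt{M\eta Q_k}$ of $(u_k+J_ks_k,y_{k+1})$. So the squared lengths of its $M$ steps in (d) sum to at most $2\eta Q_k+2\lambda_k^2/M$, where $\lambda_k=\|u_{k+1}-u_k-J_ks_k\|$. By (5),
$$\lambda_k^2\lesssim Z_k+Z_{k+1}+p\|s_k\|^2 .$$
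Apply Lemma 2 with $b=1$ to the whole sequence of steps, taking for $I$ the $MK$ positions whose estimates are used in (b). Since $\eta^2=\theta^2\beta_f$, $1/M\le\eta$ and $\eta M\le2\kappa/\theta$,
$$\bar{\mathcal E}\le2\beta_f\eta MK+\frac{4\eta}{\beta_f}\Big(3\eta\bar Q+\frac2M\sum_k\mathbb E\lambda_k^2\Big)\lesssim\frac{K\delta}\theta+\theta^2(\bar Q+\bar Z+\bar D).$$

Combining these three bounds with (10) gives $X\le C\big(K\delta/\theta+\theta(\Delta_0+X)\big)$, with $C$ independent of $\theta$. Fix $\theta=\min\{1/10,1/(2C)\}$. Then $X\lesssim\Delta_0+K\delta$, and (10) bounds $\bar{\mathcal R}/K$ as claimed.

The numbers of calls are $\lceil1/\beta_J\rceil+2Kb_J$, $\lceil1/\beta_g\rceil+2Kb_g$ and $\lceil1/\beta_f\rceil+4KM$. This gives (9). ∎

**Proof of Theorem 1.** Let $\mathcal R_j$ be the residual of stage $j$ at its output, and put $\delta_j=\gamma_j^2/p_j$. Since $\gamma_{j-1}\le2\gamma_j$, we have $\delta_{j-1}\le8\delta_j$. We first show that
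$$\mathbb E\,\mathcal R_j\le2C_1\delta_j\qquad(0\le j\le m).\tag{11}$$
In stage $0$ we have $\Delta_0\le3\Delta$ and $K\ge3\Delta/\delta_0$, so (11) follows from Lemma 5.

For $j\ge1$, $\nabla^2r_j=(p_j-p_0)I$ lies between $\frac{p_j}2I$ and $p_jI$. Hence every $F(\cdot,y)+r_j$ is $\frac{p_j}4$-strongly convex, and so is their maximum $\Phi_{r_j}$. Let $x_j^*$ minimize $\Phi_{r_j}$. Because $\min\Phi_{r_j}\ge\min_x\{F(x,y)+r_j(x)\}$, the residual $\mathcal R$ of stage $j$ satisfies
$$\Phi_{r_j}(x)-\min\Phi_{r_j}\le2\mathcal R(x,y),\qquad\|x-x_j^*\|^2\le16\,\mathcal R(x,y)/p_j .\tag{12}$$
The gradients of $r_j$ and $r_{j-1}$ agree at $\hat x_{j-1}$, and $p_j>p_{j-1}$. So stage $j$ starts with residual at most $\mathcal R_{j-1}$, and $\Delta_0\le3\mathcal R_{j-1}$. Lemma 5, applied conditionally on the start, and induction give
$$\mathbb E\,\mathcal R_j\le C_1\big(48C_1\delta_j/K_*+\delta_j\big).$$
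This proves (11) with $K_*=\lceil48C_1\rceil$.

*Accuracy.* By (12), $\|\hat x_j-\hat x_{j-1}\|\le4(\sqrt{\mathcal R_j}+\sqrt{\mathcal R_{j-1}})/\sqrt{p_j}$. Hence
$$\|\nabla r_m(\hat x_m)\|\le\sum_{j=1}^m\frac{p_j}2\sum_{i=j}^m\|\hat x_i-\hat x_{i-1}\|\le\sum_{i=1}^mp_i\|\hat x_i-\hat x_{i-1}\|\lesssim\sum_{j=0}^m\sqrt{p_j\mathcal R_j}.$$
By Lemma 1(a) and $p_m\ge\kappa$,
$$\|\nabla\Phi(\hat x_m)\|\le\sqrt{6\kappa\mathcal R_m}+\sqrt{p_m\mathcal R_m}+\|\nabla r_m(\hat x_m)\|\lesssim\sum_{j=0}^m\sqrt{p_j\mathcal R_j}.$$
Minkowski's inequality and (11) give $(\mathbb E\|\nabla\Phi(\hat x_m)\|^2)^{1/2}\lesssim\sum_j\gamma_j\le11c_0\epsilon$. For small $c_0$, the left side is at most $\epsilon$ and every $\gamma_j\le1$.

*Cost.* By (9), stage $0$ uses $O(\Delta\epsilon^{-3})$ Jacobians, $O(\kappa\Delta\epsilon^{-3})$ values and $O(\kappa^{3/2}\Delta\epsilon^{-3})$ outer gradients. For $j\ge1$ we have $K=K_*$ and $p_j/\gamma_j^2\lesssim\kappa\,2^{-(m-j)/2}\epsilon^{-2}$. The value and outer counts of these stages therefore sum geometrically to $O(\kappa^2\epsilon^{-2})$. Since $\gamma_j\ge c_0\epsilon/m$, their Jacobian counts sum to $O(m^3\epsilon^{-2})$. ∎

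## Appendix C. Proof of Theorem 2

Notation introduced here is local to this appendix. We build instances, started at $(0,0)$, that satisfy Assumptions 1–3 with absolute constants and are $\frac1{2\kappa}$-strongly concave. We prove the bounds for the target $\mathbb E\|\nabla\Phi(\hat x)\|\le\alpha/80$. The rescaling (4) changes $\kappa$ and the target only by absolute factors and does not increase the gaps (3), so this suffices.

### C.1 A function with hidden directions

Fix a nonincreasing $C^\infty$ function $\sigma$ that equals $1$ on $(-\infty,0]$ and vanishes exactly on $[1,\infty)$. Let $\rho\in(0,1]$, and let $\omega_1,\dots,\omega_T$ be unit vectors in $\mathbb R^D$. For $z=(z_1,\dots,z_T)\in(\mathbb R^D)^T$ define
$$n_i=\sqrt{\rho^2+\|z_i\|^2},\qquad\phi_i=z_i/n_i,\qquad t_i=\langle\omega_i,z_i\rangle-n_i/4,$$
$$\chi_i=\sigma(t_i-1)\,\sigma\Big(\sum_{j<i}\sigma(t_j-2)^2\Big),\qquad P_i=\chi_i\phi_i,\qquad m(z)=(\chi_i,P_i)_{i\le T}.$$

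If $\chi_i\ne0$, then $t_i<2$ and $t_j>2$ for all $j<i$. So at each point at most one gate $\chi_i$ is nonzero, and the others vanish with all their derivatives.

Each $\chi_i$ has first and second derivatives bounded by an absolute constant, for two reasons:

- It varies with $t_j$ only where $t_j\ge1$. There $n_j\ge1$, so $\nabla t_j$ and $\nabla^2t_j$ are bounded.
- The inner sum has a bounded block-diagonal Hessian. Its squared gradient norm is at most a constant times its value, which is below $1$ wherever $\chi_i\ne0$.

Since $\|\nabla^k\phi_i\|\lesssim n_i^{-k}$, we obtain, in operator norm,
$$\|\nabla^k\chi\|\lesssim1,\qquad\|\nabla^kP\|\lesssim\rho^{-k}\qquad(k=0,1,2).\tag{13}$$

Let $\pi(s)=\sigma(2-2s)$, so that $\pi=0$ on $(-\infty,1/2]$ and $\pi(1)=1$. For $y=(y_i',y_i'')_{i\le T}\in(\mathbb R\times\mathbb R^D)^T$ and $X\in(\mathbb R^D)^T$, put
$$U(y;X)=\sum_i\pi(y_i')\langle X_i,y_i''\rangle .$$
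If $\|y\|\le3$, at most $36$ indices have $y_i'>1/2$. If also every $\|X_i\|\le3$, then $U$ and its first two derivatives in $y$ are bounded by an absolute constant.

Let $\psi(t)=\int_{-\infty}^t(1-\sigma(4s/\rho))\,\sigma(s-3)\,ds$. Then $0\le\psi\le4$ and $\psi'\ge0$. Also $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[\rho/4,3]$. By (13), the gradient of $z\mapsto\rho\,U(m(z);\omega)$ is bounded by an absolute constant $C_0$. With $\Lambda=2(C_0+1)$, define
$$V(z)=\sum_i\big(n_i/4-\Lambda\psi(t_i)\big),\qquad\Psi(z)=V(z)-\rho\,U(m(z);\omega).$$
Since $V$ is a sum over blocks,
$$\|\nabla V\|\lesssim\sqrt T,\qquad\|\nabla^2V\|\lesssim1/\rho,\qquad V(0)-\inf V\lesssim T.\tag{14}$$

**Lemma 6.** *If $t_i\le3$ for some $i$, then $\|\nabla\Psi(z)\|\ge1/20$.*

*Proof.* Take the first such $i$ and drop the index. Put $a=\langle\omega,\phi\rangle$, and note that $\nabla n=\phi$ and $\nabla t=\omega-\phi/4$.

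If $t\ge\rho/4$, the derivative of $\Psi$ along $\omega$ in block $i$ is at most $\frac14-\frac34\Lambda+C_0\le-1$.

If $t<\rho/4$, then $a=\frac14+t/n\le\frac12$. Moreover $\chi_i=1$ and $\nabla\chi_i=0$, and all other gates vanish. Put $B=\rho/n\in(0,1]$, so that $\|\phi\|^2=1-B^2$. Then
$$\nabla_{z_i}\Psi=\phi/4-\Lambda\psi'(t)(\omega-\phi/4)-B(\omega-a\phi).$$
We test this against $\omega-\phi$. Using $a^2\le1-B^2$,
$$\langle\phi,\omega-\phi\rangle\le B^2-\tfrac12,\qquad\langle\omega-\phi/4,\omega-\phi\rangle\ge1-\tfrac54a>0,$$
$$\langle\omega-a\phi,\omega-\phi\rangle=1-a^2-aB^2\ge B^2/2 .$$
Hence
$$\langle\nabla_{z_i}\Psi,\omega-\phi\rangle\le-\frac18+\frac{B^2}4-\frac{B^3}2\le-\frac18+\frac1{108}<-\frac1{10}.$$
The claim follows because $\|\omega-\phi\|\le2$. ∎

### C.2 Three instances

A sample is $X=(X_1,\dots,X_T)$, where
$$X_i=\delta\omega_i+G_i\mathbf 1\{\|G_i\|\le2\},\qquad G_i\sim\mathcal N(0,I/D)\ \text{independent}.$$
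For $\delta\le1/2$ we have $\mathbb EX_i=\delta\omega_i$ and $\|X_i\|\le3$.

In each instance $\mathcal Y$ is the centered ball of radius $3$. Fix a small absolute constant $c'$, and then a sufficiently small one $c''$. We assume $\alpha\Delta\le c''$ in instance J, and $\alpha\Delta\sqrt\kappa\le c''$ in instances G and F.

| Instance | $\rho$ | $z$ | $\delta$ | $T$ |
|---|---|---|---|---|
| J | $1$ | $x$ | $\alpha$ | $\lfloor c'\Delta/\alpha\rfloor$ |
| G | $\kappa^{-1/2}$ | $x$ | $\alpha/\sqrt\kappa$ | $\lfloor c'\Delta/\alpha\rfloor$ |
| F | $1$ | $\sqrt\kappa\,x$ | $\alpha/\sqrt\kappa$ | $\lfloor c'\Delta\sqrt\kappa/\alpha\rfloor$ |

In all three cases $T\ge1$ and $\alpha\sqrt T\le1$.

**Instance J.** Let
$$g(x;X)=\alpha V(x)-U(m(x);X),\qquad f(u,y)=u-y^2/(2\kappa).$$
Then $\Phi=\alpha\Psi$. By (13) and (14), Assumptions 1–3 hold for every sample.

**Instance G.** Write $\pi_i=\pi(\chi_i)$. Let $g=(g_0,g_1)$, where
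$$g_0(x)=\alpha V-\frac{\|P\|^2}{2\kappa}-\frac{\alpha^2}2\sum_i\pi_i^2,\qquad g_1(x;X)=\big(P_i/\kappa-\pi_iX_i\big)_{i\le T},$$
and let
$$f(u,y)=u_0+\langle u_1,y\rangle-\|y\|^2/(2\kappa).$$
At $u=g(x)$, the unconstrained maximizer $\kappa g_1(x)$ has norm at most $1+\kappa\delta\le2$, so it is feasible. Expanding the square and using $\delta=\alpha\rho$,
$$\Phi=g_0+\tfrac\kappa2\|g_1\|^2=\alpha\Psi .$$
Since $\kappa\rho^2=1$ and $\alpha/\rho\le1$, the bounds (13) and (14) control the first two derivatives of $g(\cdot;X)$. The noise is $-(\pi_i(x)(X_i-\delta\omega_i))_i$. At each point at most one $\pi_i$ has a nonzero value or derivative. So the noise and its Jacobian are bounded and Lipschitz in Frobenius norm.

**Instance F.** With $z=\sqrt\kappa\,x$, let
$$g_0(x)=\delta V(z)-\frac{\|m(z)\|^2}{2\kappa},\qquad g_1(x)=\frac{m(z)}\kappa,$$
$$f(u,y;X)=u_0+\langle u_1,y\rangle-\frac{\|y\|^2}{2\kappa}-U(y;X).$$
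Assumptions 1–3 follow from (13), (14), the bounds on $U$, and $\kappa\delta\le c''$. The mean $\delta U(y;\omega)$ has Hessian of norm at most $1/(2\kappa)$ when $c''$ is small. So $f$ is $\frac1{2\kappa}$-strongly concave. We have
$$f(g(x),y)=\delta V(z)-\frac{\|y-m(z)\|^2}{2\kappa}-\delta U(y;\omega).$$
Comparing the maximizer $y^*$ with $y=m(z)$ gives $\|y^*-m(z)\|\lesssim\kappa\delta$. Since $\|m\|\le\sqrt2$, the maximizer is interior, and therefore $y^*-m=-\kappa\delta\nabla U(y^*;\omega)$. It follows that
$$\nabla\Phi(x)=\alpha\big(\nabla V(z)-\nabla m(z)^\top\nabla U(y^*;\omega)\big).$$
This differs from $\alpha\nabla\Psi(z)$ by $O(\alpha\kappa\delta)$, which is at most $\alpha/40$ for small $c''$. Also $\Phi=\delta V+O(\delta)$.

In all three instances, (14) bounds the primal gap by $O(c'\Delta)$. The initial dual gaps are $0$, $\alpha^2/2$, and at most $1/(2\kappa)+O(\delta)$, respectively. So (3) holds. By Lemma 6, in all three instances
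$$\|\nabla\Phi(x)\|<\alpha/40\quad\Longrightarrow\quad t_i>0\ \text{ for every }i.\tag{15}$$

### C.3 The cost of finding one direction

Draw the $\omega_i$ independently and uniformly from the unit sphere. Treat the output as a final, unanswered call to $g$, and let $N=N_g+N_J+N_f+1$.

A call to $g$ or $\nabla g$ *finds* block $i$ if $t_i>0$ at its point. A call *reads* block $i$ if it is:

- in instance J, a Jacobian call with $\chi_i\ne0$;
- in instance G, a value or Jacobian call with $\chi_i\ne0$;
- in instance F, an outer call with $y_i'>1/2$.

Each call reads at most $36$ blocks.

**Lemma 7.** *Let $n_0=\lfloor1/(128\delta^2)\rfloor$, and let $D$ be sufficiently large in terms of $N$. For each $i$, the probability that block $i$ is found after at most $n_0$ earlier reads of it is at most $1/4$.*

*Proof.* Number the samples in order of first use, so that only the first $N$ matter. Condition on the algorithm's random seed and on the directions and sample components of all other blocks.

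Define a *censored run* by three changes:

- compute all answers with $t_i$ replaced by the constant $-1$;
- use the untruncated vectors $X_i=\delta\omega_i+G_i$;
- stop before answering the $(n_0+1)$-th read of block $i$, or at the $N$-th call.

Where $t_i\le0$, the first change does not affect $V$, $m$ or their derivatives. Truncation affects one of the $N$ relevant vectors with probability $o(1)$ as $D\to\infty$. Outside that event, the two runs agree until they issue the first call that finds block $i$, unless the censored run stops earlier. It therefore suffices to bound the probability of the event $\mathcal A$ that the censored run issues a call whose true $t_i$ is positive.

In the censored run, an answer depends on $\omega_i$ in only two ways. A read reveals at most the vector $X_i$ of one sample. A value call in instance J reveals at most one linear functional of such a vector.

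Apply Gram–Schmidt within each sample and discard redundant measurements. The run is then determined by a sequence of measurements $\langle v,X_i\rangle$, where the unit vector $v$ depends on the past and is orthogonal to the earlier directions used for that sample. Given $\omega_i$ and the past, such a measurement has law $\mathcal N(\delta\langle v,\omega_i\rangle,1/D)$.

Let $\mathbb P$ be the joint law of $\omega_i$ and these measurements. Let $\mathbb Q$ be the law in which $\omega_i$ is still uniform, but the measurements are drawn independently of it: from $\mathcal N(0,1/D)$ for reads, and from $\mathcal N(0,1)$ for the value calls of instance J.

In the chain rule for relative entropy, a read contributes $\frac{D\delta^2}2\sum_v\langle v,\omega_i\rangle^2\le D\delta^2/2$. A value call of instance J contributes at most $\frac12(\delta^2+1/D-1+\log D)\le\frac12\log D$. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac12n_0D\delta^2+\tfrac12N\log D .$$

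The condition $t_i>0$ implies $\langle\omega_i,z_i\rangle>\|z_i\|/4$. Under $\mathbb Q$ the query points are independent of $\omega_i$, so the spherical cap bound gives $\mathbb Q(\mathcal A)\le Ne^{-D/32}$. By data processing,
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}\le16n_0\delta^2+o(1)\le\frac18+o(1).$$
This proves the lemma. ∎

### C.4 Completion of the proof

Suppose $\mathbb E\|\nabla\Phi(\hat x)\|\le\alpha/80$ on every instance. By Markov's inequality and (15), the output finds every block with probability at least $1/2$. By Lemma 7, each block is then read more than $n_0$ times with probability at least $1/4$. The expected total number of block reads is thus at least $T/(512\delta^2)$.

Each call reads at most $36$ blocks, so the budget for calls that can read is $\Omega(T/\delta^2)$. Instances J, G and F give, respectively,
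$$N_J\gtrsim\frac{\Delta}{\alpha^3},\qquad N_g+N_J\gtrsim\frac{\kappa\Delta}{\alpha^3},\qquad N_f\gtrsim\frac{\kappa^{3/2}\Delta}{\alpha^3}.\tag{16}$$

For the remaining terms, let $\alpha\le1/2$, $x\in\mathbb R$ and $\mathcal Y=[-1,1]$. Let $X$ be a random sign with unknown mean $\vartheta\in\{\pm\alpha/\kappa\}$. Consider the two instances
$$g(x;X)=x-X,\qquad f(u,y)=uy-\frac{y^2}{2\kappa},$$
and
$$g(x)=x,\qquad f(u,y;X)=(u-X)y-\frac{y^2}{2\kappa}.$$
Both satisfy the assumptions and (3). In both, $\Phi'(x)$ is $\kappa(x-\vartheta)$ clipped to $[-1,1]$. A point with $|\Phi'(x)|<\alpha$ has the sign of $\vartheta$, so the algorithm identifies that sign with probability at least $79/80$.

The two laws of $X$ have relative entropy $O(\alpha^2/\kappa^2)$. By Pinsker's inequality, $\Omega(\kappa^2/\alpha^2)$ distinct samples are needed. Therefore
$$N_g+N_J\gtrsim\kappa^2/\alpha^2,\qquad N_f\gtrsim\kappa^2/\alpha^2.\tag{17}$$

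If $\alpha\Delta\sqrt\kappa\le c''$, then (16) and (17) prove the theorem. For small enough $c$, the only other case is $\Delta=1$ and $\alpha\sqrt\kappa>c''$. Instance J still applies in that case. Moreover $\kappa^2/\alpha^2\ge c''\kappa^{3/2}/\alpha^3$, so (17) implies the other two bounds in (16). ∎
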